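# Envy Free Chain Store Pricing with Limited Supply on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A chain must decide where to open stores and what price to charge in each. Every site has its own establishment cost and supply, and every customer wants one unit and pays the price plus her travel cost. We assume that travel costs are shortest-path distances in a given directed network that excludes a fixed minor, such as a planar network, and that customers are listed individually. We give a deterministic quasi-polynomial time algorithm that finds an envy free outcome with at least $1-\epsilon$ times the optimal net profit. Supplies and envy freeness are respected exactly, and the costs may cancel almost all of the revenue. For unlimited supply on the same networks we also give randomized polynomial time algorithms, with a constant ratio for equal prices and a logarithmic ratio for different prices.

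## I. INTRODUCTION

Suppose that you are planning the branches of a chain on the road map of a city. Each possible branch has a rent and can serve only so many people. A cheap branch brings in new customers, but it also draws old ones away from your expensive branches. A branch that is too cheap runs out of stock and leaves customers envious. Can you choose the locations and prices so that your profit after rent is nearly the best possible?

Guruswami et al. [2] gave a logarithmic approximation for unit-demand envy free pricing, with limited supply and without establishment costs. For general valuations this is close to the best possible [3]. Chen, Ghosh and Vassilvitskii [4] solved the problem exactly for metric travel costs when there is a seller at every customer's location. Chalermsook et al. [5] gave a quasi-polynomial time approximation scheme (QPTAS) for a different geometric model, with two product attributes, unlimited supply and no costs.

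Fazli, Nikparto and Saghaian [1] introduced chain store pricing, in which the seller also pays for the locations. They treated equal prices with unlimited supply and left different prices for future work. Subtracting the costs makes approximation much harder. For general valuations even the equal price problem has no constant approximation unless P = NP [6], [7], so the $(1-\frac1e)$ guarantee stated in [1] needs a restriction on the instances (see Section III). On planar networks, Marx and Pilipczuk [8] solved related covering problems with prizes and costs exactly, in time $n^{O(\sqrt k)}$ for $k$ facilities.

We restrict the road network and leave the numbers free. Let the network be $K_h$-minor-free, and let $N$ count its vertices and the individual customers. Our main result (Theorem 6.7) is a $(1-\epsilon)$-approximation of the net profit for **different prices, different costs and limited supply**. It runs in time $\exp((h\log N/\epsilon)^{O(1)})$, times a polynomial in the input length. We know of no earlier approximation scheme for the limited supply problem on planar networks, even with zero costs. For unlimited supply we also obtain, in randomized polynomial time, the ratio $O(h\sqrt{\log h})$ for both equal price problems of [1] and the ratio $O(h\sqrt{\log h}\,\log N)$ for different prices.

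The scheme guesses a few optimal stores, discards a cheap separator and recurses. This outline comes from the independent set schemes of [9] and [10], and Bonnet and Chang [11] recently obtained such schemes far beyond the plane. Limited supply creates an obstacle that those problems do not have. Optimal prices may make many customers indifferent among many stores, and these customers must be divided among the stores in exactly the right numbers. Guessing a few stores does not remove such ties.

We handle the ties in three steps. First we perturb the road lengths, using the isolation method of [12], so that all relevant ties run along a forest. Next we rank the stores by a centroid decomposition of this forest. Under this ranking, the sales that a guessed store can interfere with pass through only $O(\log N)$ vertices. Finally, the subproblems exchange units through these vertices and record only how many.

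## II. OUR MODEL

The network is a directed graph $G$ without loops or parallel arcs, with nonnegative arc lengths $\ell$ and distances $d$. Its underlying undirected graph has no $K_h$ minor, for a given $h\ge3$. A candidate site $j$ is a vertex with a cost $c_j\ge0$ and a supply $s_j\in\{1,2,\dots,\infty\}$. Customer $i$ lives at a vertex $z_i$ and has a value $v_i$. Her valuation for site $j$ is
$$v_{i,j}=v_i-d(z_i,j).$$
All input numbers are rational, and customers at the same vertex may have different values.

We move each site to a new pendant vertex, entered by one arc of length zero. This creates no $K_h$ minor, so from now on *every site is a sink*. Let $N\ge3$ be the number of vertices plus the number of customers.

An *outcome* consists of a set $S$ of open stores, prices $\pi_j$, and an assignment $\sigma$ of some of the customers to $S$. The *load* $D_j$, which is the number of customers served by $j$, must be at most $s_j$. Store $j$ earns $\pi_jD_j-c_j$, and the profit is the sum of these earnings. A customer *demands* the open stores that maximize her utility $v_{i,j}-\pi_j$. The outcome is *envy free* if:

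- **(E1)** every served customer demands her store and has nonnegative utility there;
- **(E2)** no unserved customer has positive utility at an open store.

With unlimited supply this is the model of [1] for network valuations, with ties resolved by the seller. Let $OPT$ be the largest envy free profit.

We call an outcome *partial* if it satisfies (E1). If we close a store of a partial outcome and leave its customers unserved, the outcome stays partial and the other stores earn the same. The ascending auction of [13] restores (E2).

*Lemma 2.1:* A partial outcome can be turned, in polynomial time, into an envy free outcome with at least the same profit.

*Proof:* Close all stores with nonpositive earnings, so that all prices are positive. Let $a$ be a customer who violates (E2). Let $T$ be the smallest set of stores that contains those demanded by $a$ and those demanded by any customer served in $T$.

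If a store of $T$ has a spare unit, move customers along an alternating path from $a$ to that store, so that $a$ is served. If a customer served in $T$ has utility zero, take her unit away and do the same with her store. Otherwise raise all prices in $T$ at the same rate, until $a$ or a customer served in $T$ reaches utility zero or demands a store outside $T$. Stop if $a$ has utility zero, and repeat otherwise.

The set $T$ only grows, so after at most $N$ raises $a$ no longer violates (E2). Condition (E1) is preserved, no new violation of (E2) appears, and no load or price has decreased. Repeat this for every violating customer. ■

So $OPT$ is also the best profit of a partial outcome. Let $M$ be the best profit of a partial outcome with at most one store, which is found by sorting valuations. No store in a partial outcome earns more than $M$. Hence $M\le OPT\le NM$, and we may assume $M>0$.

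An *offer* $o$ has a site $j(o)$ and a price $\pi_o$. Its *delivered price* at a vertex $z$ is
$$f_o(z)=\pi_o+d(z,j(o)).$$
At each $z$ we sort the offers of finite delivered price in increasing order, breaking ties by one fixed order that does not depend on $z$. We write $o'\prec_z o$ if $o'$ comes before $o$. A *prefix* is an initial segment of this list. The triangle inequality gives
$$u\text{ lies on a shortest path from }z\text{ to }j(o),\quad o'\prec_u o\quad\Longrightarrow\quad o'\prec_z o.\tag{1}$$

## III. EQUAL PRICES-EQUAL COSTS

We first show why the network must be restricted. The reduction is the known one for revenue minus cost [6], written for networks.

*Theorem 3.1:* With equal costs and unlimited supply, the problem is NP-hard on planar networks. On arbitrary networks it is NP-hard to approximate within $N^{1/2-\epsilon}$, for every fixed $\epsilon\in(0,\frac12)$. Both statements hold for equal prices and for different prices.

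*Proof:* Take a graph $H$ with $n\ge4$ vertices. Subdivide every edge, and add leaves until every old vertex has exactly $n$ neighbors. All roads are two-way and have length 1. Put one customer of value 2 on every new vertex, and let a store cost $n-1$ at every vertex.

A store at a new vertex has revenue at most 2 and loses money. A store at an old vertex earns at most 1, and it earns a positive amount only by selling to all its $n$ neighbors. So the profitable stores form an independent set of $H$ whose size is at least the profit. Conversely, price 1 on an independent set earns its size.

We have $N=O(n^2)$, and the network is planar if $H$ is. Independent set is NP-hard on planar graphs [14] and NP-hard to approximate within $n^{1-\epsilon}$ in general [15]. ■

Thus Theorems 3.5 and 4.2 of [1] cannot hold for net profit unless P = NP. The greedy bound used there applies to the revenue, and it does not survive the subtraction of the costs.

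## IV. EQUAL PRICES-DIFFERENT COSTS

In this section we recover a constant ratio on minor-free networks. A $K_h$-minor-free graph on $n$ vertices has at most $\rho n$ edges, for an integer $\rho=O(h\sqrt{\log h})$ [16]. Put $C=8\rho+1$.

Let $U$ be a finite set of offers with weights $x_o\ge0$, and let $\eta>0$. The *region* $V_o$ is the set of vertices at which $o$ belongs to a prefix of $U$ of weight at most $\eta$. By (1), a nonempty region is connected and contains $j(o)$. Two offers, possibly equal, *overlap* if their regions intersect.

The next lemma uses the sampling argument of Clarkson and Shor [17]. See [18] for a related treatment of balls in planar graphs.

*Lemma 4.1:* For every $U'\subseteq U$, the sum of $x_ox_{o'}$ over the ordered overlapping pairs in $U'$ is at most $C\eta\,x(U')$.

*Proof:* Removing offers only enlarges the remaining regions, so we may take $U'=U$. The offers at one site that have nonempty regions lie in a prefix of weight at most $\eta$ at that site. So the pairs with a common site contribute at most $\eta\,x(U)$.

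Sample each offer with a nonempty region independently, with probability $x_o/(2\eta)$. The *cell* of a sampled offer is the set of vertices where it is the first sampled offer. The cells are disjoint, and they are connected by (1). Contracting them shows that the expected number of adjacent pairs of cells is at most $\rho\,x(U)/(2\eta)$.

Let $o$ and $o'$ have different sites and overlap at $z$. They lie in one prefix at $z$ of weight at most $\eta$. With probability at least $x_ox_{o'}/(8\eta^2)$, they are exactly the sampled offers of this prefix. By (1), shortest paths from $z$ to $j(o)$ and to $j(o')$ then lie in the union of their two cells. Since sites are sinks, each of the two cells contains its own site. Hence the cells are adjacent.

So the unordered pairs with different sites contribute at most $4\rho\eta\,x(U)$. ■

Let $A_i=\{o\in U: f_o(z_i)\le v_i\}$ be the prefix that customer $i$ can afford. Consider the linear program
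$$\max\ \sum_i\sum_{o\in A_i}\pi_oy_{i,o}-\sum_{o\in U}c_{j(o)}x_o,\qquad 0\le y_{i,o}\le x_o\le1,\qquad \sum_{o\in A_i}y_{i,o}\le1.\tag{2}$$
We round it in the manner of Chan and Har-Peled [19].

*Lemma 4.2:* Let the supply be unlimited, the prices positive, and $(x,y)$ feasible for (2). Suppose that all prices lie in an interval $[p,2p]$, or that $x(A_i)\le1$ for all $i$. Then a randomized polynomial time algorithm finds an envy free outcome, using offers of $U$, whose expected profit is at least $\alpha=1/(12C)$ times the value of $(x,y)$.

*Proof:* Discard the offers of weight zero and take $\eta=3$. By Lemma 4.1, every nonempty set of offers has a member that overlaps weight at most $3C$ in that set. So we can order $U$ so that each offer overlaps earlier offers of total weight at most $3C$.

Mark each offer independently with probability $x_o/(6C)$. Reject a marked offer if it overlaps an earlier marked one. A marked offer escapes rejection with a computable probability of at least $1/2$. With one more coin we can therefore keep each $o$ with probability exactly $\alpha x_o$. No two kept offers overlap. Open the cheapest kept offer at each site. The expected cost is at most $\alpha\sum_o c_{j(o)}x_o$.

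If $x(A_i)\le3$, the offers of $A_i$ overlap pairwise, so at most one is kept. Customer $i$ then pays $\alpha\sum_{o\in A_i}\pi_ox_o$ in expectation. If $x(A_i)>3$, then $A_i$ contains a prefix of weight in $(2,3]$. One of its offers is kept with probability more than $2\alpha$, so she pays at least $2\alpha p$ in expectation. In both cases her expected payment is at least $\alpha\sum_{o\in A_i}\pi_oy_{i,o}$. ■

*Theorem 4.3:* On $K_h$-minor-free networks with unlimited supply, "Equal prices-Different costs" has a randomized polynomial time $O(h\sqrt{\log h})$-approximation in expectation.

*Proof:* As observed in [1], some optimal price $\Pi$ is one of the valuations $v_{i,j}$. For each positive candidate $\Pi$, solve (2) with one offer of price $\Pi$ at every site. The largest value is at least the optimal equal price profit. Round that solution by Lemma 4.2. ■

## V. DIFFERENT PRICES-DIFFERENT COSTS

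The same rounding applies to different prices, although the costs allow prices far larger than $OPT$.

*Theorem 5.1:* On $K_h$-minor-free networks with unlimited supply, "Different prices-Different costs" has a randomized polynomial time $O(h\sqrt{\log h}\,\log N)$-approximation in expectation.

*Proof:* Use the offers $(j,v_{i,j})$ with $v_{i,j}>0$. Take an optimal outcome in which all stores are profitable, and raise each price to the least valuation among that store's buyers. This gives an integral solution of (2) of value at least $OPT$. Prices below $M/(2N)$ contribute at most $OPT/2$ to it.

Divide the prices in $[M/(2N),M]$ into $\lceil\log_2 2N\rceil$ classes, each of ratio at most 2. Let the prices above $M$ form one more class. An offer of this last class that is used in our solution serves every customer who can afford it, since otherwise it would earn more than $M$ on its own. So for this class we may add the constraints $x(A_i)\le1$ to (2).

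One of the resulting programs has value $\Omega(OPT/\log N)$, and Lemma 4.2 applies to it. ■

## VI. DIFFERENT PRICES-LIMITED SUPPLY

We now allow arbitrary prices, costs and supplies, and fix a rational $\epsilon\in(0,1)$. We begin by showing that small errors in (E1) can be repaired.

*Lemma 6.1:* Suppose that $(S,\pi,\sigma)$ satisfies the inequalities of (E1) up to an additive error $\tau$. Among the assignments of the same customers with the same loads, let $\sigma'$ maximize the total valuation. In polynomial time we can find prices $\pi'_j\in[\pi_j-(N+1)\tau,\ \pi_j]$ such that $(S,\pi',\sigma')$ is partial. If $\tau$, the lengths and the prices are multiples of a number $\theta$, then so are the new prices.

*Proof:* Let $r_i\ge0$ be the best utility of a served customer $i$ at prices $\pi$, minus her utility at $\sigma'(i)$. Since $\sigma'$ has the same loads as $\sigma$ and no smaller total valuation, $\sum_i r_i\le N\tau$.

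Build a directed multigraph on $S$. For each served $i$, with $j=\sigma'(i)$, and each other open store $k$ that she can reach, add an arc from $j$ to $k$ of weight
$$(v_{i,j}-\pi_j)-(v_{i,k}-\pi_k)\ \ge\ -r_i.$$
A negative cycle would improve $\sigma'$, so there is none. A simple path uses each customer at most once, so its weight is at least $-N\tau$. Let $a_j\in[-N\tau,0]$ be the least weight of a possibly empty path starting at $j$, and put $\pi'_j=\pi_j+a_j-\tau$.

For each arc from $j$ to $k$, the difference $a_j-a_k$ is at most the weight of the arc. This says that $i$ demands $\sigma'(i)$ at the new prices. Her utility is nonnegative, because it is now nonnegative at $\sigma(i)$. The last claim holds because $v_i$ cancels in each arc weight. ■

Next we discretize the instance. Put
$$\delta=\frac{\epsilon M}{40N^3},\qquad K=\lceil\log_2N\rceil,\qquad Z=N^{10},\qquad \theta=\frac{\delta}{N^2Z^K}.$$
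Number the arcs $e_1,e_2,\dots$, and for a prime $q$ let $\xi_q(e_b)=2^b\bmod q$. For primes $q_1,\dots,q_K\le N^8$ define
$$\ell_0=\delta\left(\lfloor\ell/\delta\rfloor+1\right),\qquad \ell_k=\ell_{k-1}+\delta Z^{-k}\xi_{q_k}.$$
We call the $N^{O(\log N)}$ possible functions $\ell_K$ the *candidate lengths*. Each differs from $\ell$ by at most $2\delta$ on every arc. The *candidate prices* at site $j$ are the multiples of $\theta$ in
$$\bigcup_{D=1}^{N}\left[\frac{c_j}{D}-11N^2\delta,\ \frac{c_j+M}{D}\right].$$
There are $N^{O(\log N)}/\epsilon$ of them, however large $c_j$ is.

*Lemma 6.2:* For some candidate lengths there are a partial outcome and a set $F$ of arcs with the following properties.

1. All prices are candidate prices, all stores are profitable, and the profit is at least $OPT-11N^3\delta$.
2. $F$ is a forest when directions are ignored.
3. Every shortest path from a served customer to a store that she demands lies in $F$.

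*Proof:* Take an optimal outcome in which all stores are profitable. Then $c_j/D_j\le\pi_j\le(c_j+M)/D_j$. Consider the integer flows in $G$ in which each served customer sends one unit and each open store $j$ absorbs $D_j$ units. Under positive lengths, a cheapest flow is a sum of simple paths, one per customer. So it uses fewer than $N^2$ arcs, counted with multiplicity.

We first isolate one flow, following [12]. Let $G_k$ be the set of arcs used by some cheapest flow under $\ell_k$. Costs under $\ell_{k-1}$ are multiples of $\delta Z^{1-k}$, and the new term adds less than this amount to any such sum of paths. Hence a cheapest flow under $\ell_k$ is also cheapest under $\ell_{k-1}$, and $G_k\subseteq G_{k-1}$.

By complementary slackness, $\ell_k$ is a difference of vertex potentials on $G_k$. So every undirected cycle of $G_k$ has signed $\ell_k$-length zero, where backward arcs count negatively. In particular $G_0$ has no cycle with two arcs.

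Suppose that $G_{k-1}$ has no cycle with at most $2^k$ arcs. A cycle with at most $2^{k+1}$ arcs splits into four paths of at most $2^{k-1}$ arcs, and each such path is determined by its ends. So $G_{k-1}$ has at most $N^4$ of these cycles. On each one, the signed sum of the numbers $2^b$ is a nonzero integer with at most $N^2$ prime factors. There are more than $N^6$ primes up to $N^8$, so we can choose $q_k$ to divide none of these sums. All these cycles then have nonzero signed $\ell_k$-length, and none lies in $G_k$.

By induction $F=G_K$ is a forest. A flow in a forest is determined by its supplies and demands, so $\ell_K$ has a unique cheapest flow $\varphi$, and its support is $F$.

Now obtain $\ell^-$ from $\ell_K$ by shortening every arc outside $F$ by $\theta$. A competing sum of simple paths saves less than $N^2\theta=\delta Z^{-K}$, so $\varphi$ is still cheapest. A path decomposition of $\varphi$ gives an assignment $\sigma'$ with the original loads and maximum total valuation under $\ell^-$. Its paths are shortest paths under $\ell^-$, and they lie in $F$.

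Round the optimal prices down to multiples of $\theta$. Distances under $\ell^-$ and $\ell$ differ by at most $2N\delta$, so the original assignment satisfies (E1) under $\ell^-$ up to $\tau=5N\delta$. Lemma 6.1 gives prices that make $\sigma'$ partial under $\ell^-$. Each price has fallen by at most $11N^2\delta$ in total, so it is a candidate price.

Finally return to $\ell_K$. Each served customer's distance to her own store is unchanged, while every path that leaves $F$ becomes strictly longer. So (E1) still holds, and so does property 3. Closing the stores with nonpositive earnings gives property 1. ■

Until the proof of Theorem 6.7, distances refer to candidate lengths. Let $O$ be the set of offers consisting of a site, a candidate price and a *rank* in $\{1,\dots,N\}$. Ties between offers are broken by smaller rank, and then in a fixed way. We have $|O|\le N^{O(\log N)}/\epsilon$.

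A *hub* is a pair $y=(u,p)$, where $u$ is a vertex and $p=f_o(u)<\infty$ for some $o\in O$. Its delivered price is $f_y(z)=p+d(z,u)$. An offer $o$ *can supply* $y$ if $f_o(u)\le p$. In that case
$$f_o(z)\le f_y(z)\quad\text{for every vertex }z.\tag{3}$$

*Lemma 6.3:* The stores of the outcome in Lemma 6.2 can be ranked, and so viewed as a set $B\subseteq O$, so that the following holds. There are a hub $y_i$ for each served customer and a set $Y(o)$ of at most $K+1$ hubs for each $o\in B$ such that:

- **(a)** $\sigma(i)$ can supply $y_i$, and $f_{y_i}(z_i)=f_{\sigma(i)}(z_i)$;
- **(b)** if $o\in B$ equals $\sigma(i)$ or precedes it at $z_i$, then $y_i\in Y(o)$.

*Proof:* In each tree of $F$ remove a centroid, and recurse on the remaining components. Let $F_u$ be the subtree in which $u$ is chosen, and let $\mathrm{dep}(u)$ be the depth of that choice. A vertex lies in at most $K+1$ of these subtrees. An arc of $F$ with exactly one end in $F_u$ has its other end at a depth smaller than $\mathrm{dep}(u)$.

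Let $f(u)=\min_{o\in B}f_o(u)$. Define $Y(o)$ as the set of hubs $(u,f(u))$ with $j(o)\in F_u$ and $f(u)<\infty$. Let $P_i$ be the shortest path from $z_i$ to her store, and let $u_i$ be its vertex of least depth. Then $P_i\subseteq F_{u_i}$. Put $y_i=(u_i,f(u_i))$. Since $\sigma(i)$ has the least delivered price at $z_i$, it also has the least delivered price at $u_i$. This gives (a).

Give each arc $(u,u')$ of $F$ the toll $N^{-\min(\mathrm{dep}(u),\mathrm{dep}(u'))}$. Because $F$ is a forest, there is a function $\psi$ on its vertices such that $\psi(u')-\psi(u)$ equals this toll on every arc. Give the stores distinct ranks in order of increasing $\psi$.

Suppose that $o\in B$ precedes $\sigma(i)$ at $z_i$. By (E1) their delivered prices are equal. So $o$ has the smaller rank, and $F$ contains a directed path from $z_i$ to $j(o)$. If $j(o)\notin F_{u_i}$, this path has toll at least $N^{1-\mathrm{dep}(u_i)}$. The toll of $P_i$ is smaller, since it has fewer than $N$ arcs of toll at most $N^{-\mathrm{dep}(u_i)}$. Then $\psi$ is larger at $j(o)$ than at the site of $\sigma(i)$, which contradicts the ranks. Hence $j(o)\in F_{u_i}$. This also holds for $o=\sigma(i)$, and (b) follows. ■

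We also need a way to divide the offers. Let $U\subseteq O$, and let $\mathcal L$ be a family of prefixes of $U$, one for each vertex, whose union is $U$. A *cut* is a partition of $U$ into a discarded set $X$ and parts $U_1,\dots,U_r$ of size at most $|U|/2$, such that each member of $\mathcal L$ meets at most one part. Put
$$\Lambda=\lfloor\log_2|O|\rfloor+1,\qquad\gamma=\frac{\epsilon}{6\Lambda}.$$
The next lemma is a relative of the light separators of [11], and its random paths go back to [20] and [21]. Sharper separator bounds are given in [22]. We give a direct proof.

*Lemma 6.4:* There is a number $\eta\le\gamma$, with $1/\eta=(h\log N/\epsilon)^{O(1)}$, for which the following holds. Given weights with $x(U)\le1$ and $x(L)\le\eta$ for all $L\in\mathcal L$, we can find a cut with $x(X)\le\gamma$ in time polynomial in the size of the data and $1/\eta$.

*Proof:* We may assume $m=|U|\ge1$. Set
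$$k=h+\binom h2,\quad \beta=\frac{\gamma}{6k},\quad g=\left\lceil\frac{\log_2(2|O|)}{\beta}\right\rceil+1,\quad \lambda=\frac1{8h^4g},\quad \Delta=\frac{\gamma\lambda}{3kg},\quad \eta=\frac{\gamma\Delta}{3C}.$$
We work in the overlap graph for $x$ and $\eta$. All regions are nonempty, and each $L\in\mathcal L$ is a clique. So it is enough to produce small parts with no overlaps between them.

First discard every offer that overlaps total weight more than $\Delta$. By Lemma 4.1 this costs at most $C\eta/\Delta=\gamma/3$. Then perform the following round for $r=1,\dots,k$.

Give each offer the size $x_o+1/m$, so that the total size is at most 2. In the current set, grow a breadth-first ball until its next layer has at most $\beta$ times the size of the ball. Set the ball aside, discard that layer, and repeat until nothing is left. The discarded weight is at most $2\beta=\gamma/(3k)$. A ball grows by a factor of more than $1+\beta$ in each step, so every breadth-first path in it has at most $g$ offers.

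Balls with at most $m/2$ offers become parts of the cut. If there is no larger ball, stop. Otherwise call the larger ball $T_r$, and let $P_r(o)$ be the breadth-first path from $o\in T_r$ to its center. Discard every offer of $T_r$ that overlaps a member of $P_r(o)$ for more than $\lambda m$ choices of $o$. Each path overlaps weight at most $g\Delta$, so this costs at most $g\Delta/\lambda=\gamma/(3k)$. The rest of $T_r$ is the current set of the next round.

If we stop in one of the $k$ rounds, we have the required cut. Suppose instead that $T_k$ exists. Assign a different round $r(a)$ to each vertex and each edge $a$ of $K_h$. For every incident vertex-edge pair $(v,e)$, choose $o_{v,e}\in T_k$ independently and uniformly. Take the two paths $P_{r(v)}(o_{v,e})$ and $P_{r(e)}(o_{v,e})$. There are fewer than $2h^2$ paths in all.

Consider two of them that come from different rounds and different incident pairs. All offers on the later path survived the earlier round. Given the later path, the earlier one therefore overlaps it with probability at most $g\lambda m/|T_k|<2g\lambda$. Since $2h^4\cdot2g\lambda<1$, some choice has no such overlap.

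Let $W_a$ be the union of the regions of the offers on the chosen paths of round $r(a)$. It is connected in $G$, because these paths share their center. For $a\ne b$, the sets $W_a$ and $W_b$ intersect exactly when $a$ and $b$ form an incident vertex-edge pair. For each edge $e=vv'$ of $K_h$, take a minimal path in $W_e$ from $W_v$ to $W_{v'}$. These paths and the sets $W_v$ form a $K_h$ minor, a contradiction. ■

We do not know the earnings of the optimal stores, so we cannot use them as weights. Multiplicative updates [23] give one short list of cuts that works for all possible earnings.

*Lemma 6.5:* With $O(\log(|U|+2)/\eta)$ calls to Lemma 6.4 we can compute a list of cuts with the following property. For all weights $w\ge0$ with $w(U)\le1$ and $w(L)\le\eta/4$ for every $L\in\mathcal L$, some cut in the list has $w(X)\le3\gamma$.

*Proof:* Add a dummy element to $U$, and start with the uniform distribution $x$. Repeat the following step $\lfloor4\ln(|U|+1)/\eta\rfloor+1$ times. If some $L\in\mathcal L$ has $x(L)>\eta$, halve $x$ on $L$. Otherwise add the cut of Lemma 6.4 to the list and double $x$ on its set $X$. In both cases normalize $x$ again.

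Suppose that no listed cut is good for $w$. Give the dummy the weight $1-w(U)$, and consider $\sum_ow_o\ln x_o$. This sum starts at $-\ln(|U|+1)$ and is never positive. A halving increases it by
$$-w(L)\ln2-\ln\left(1-x(L)/2\right)\ge\eta/4.$$
A doubling increases it by
$$w(X)\ln2-\ln(1+x(X))\ge3\gamma\ln2-\gamma\ge\eta/4.$$
So the sum ends positive, a contradiction. ■

We can now describe the recursion. A *call* $(U,I,Q,Y)$ consists of undecided offers $U$, customers $I$, offers $Q$ that are already open, and hubs $Y$. No site occurs in both $U$ and $Q$. A *plan* for the call opens a set $S\subseteq U$ with distinct sites. It ships whole units from $S$ to $Y$, from $Y$ to $I$, and from $S$ to $I$, under three rules:

- **(P1)** an offer ships only to hubs that it can supply;
- **(P2)** each customer $i$ receives at most one unit, and its sender $a$, an offer or a hub, satisfies $f_a(z_i)\le v_i$ and $f_a(z_i)\le f_o(z_i)$ for all $o\in Q\cup S$;
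- **(P3)** no offer ships more than the supply of its site.

The *value* of a plan is the total price of the units shipped by $S$, minus the cost of $S$. Its *balance* records, for each hub, the units received minus the units sent. When $Q=Y=\emptyset$, a plan is a partial outcome and its value is the profit.

A *table* stores at most one plan for each balance in $\{-N,\dots,N\}^Y$. To *merge* two tables, we form all unions of one plan from each and keep the most valuable union for each balance in this range. Several tables are merged one at a time.

---

**Algorithm 1** Solve$(U,I,Q,Y)$, with $t=\lceil4\ln N/\eta\rceil$

1. If $U=\emptyset$, list for each customer the plans in which she receives nothing or receives one unit from a hub allowed by (P2). Merge these tables, starting from the empty plan, and return the result.
2. **For** each $R\subseteq U$ of at most $t$ offers with distinct sites, and each $Y'\supseteq Y$ with at most $t(K+1)$ new hubs, **do** steps 3 to 7.
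3. Let $U'$ be the offers of $U$ at sites not used by $R$. For each vertex $z$, let $L_z$ be the longest prefix of $U'$ at $z$ in which no offer is preceded by a member of $Q\cup R$.
4. **For** each cut $(X,U_1,\dots,U_r)$ given by Lemma 6.5 for $U'$ and these prefixes, **do** steps 5 to 7.
5. Let $I_a$ be the customers $i\in I$ for which $L_{z_i}$ meets $U_a$. Let $I_0$ be the remaining customers, and let $U_0=\emptyset$. Call Solve$(U_a,I_a,Q\cup R,Y')$ for $a=0,\dots,r$.
6. For each $o\in R$, form the table of all ways to open $o$ and ship units to $Y'$ under (P1) and (P3). Merge these tables with those of step 5.
7. Take each merged plan whose balance is zero on $Y'\setminus Y$. At each of these hubs, pair incoming with outgoing units and replace each pair by a direct shipment. Record the resulting plan.
8. **Return** the most valuable recorded plan for each balance on $Y$.

---

Since a site $j$ of $U'$ is a sink, $L_j$ contains all offers of $U'$ at $j$. So the prefixes cover $U'$, as step 4 requires, and different parts never share a site.

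*Lemma 6.6:* Algorithm 1 returns only valid plans. For the lengths of Lemma 6.2, the call with all offers, all customers and $Q=Y=\emptyset$ returns a plan of value at least $(1-\epsilon/2)(OPT-11N^3\delta)$.

*Proof:* We first check validity, by induction. A union in step 6 has distinct sites and satisfies (P1) and (P3). Consider $i\in I_a$ and an offer $o$ of another part. Since $o\notin L_{z_i}$, its delivered price at $z_i$ is infinite or at least that of some offer of $Q\cup R$. So (P2) in the subcall implies (P2) for the union. Step 7 preserves (P2) by (3).

For the value, take $B$ and $\sigma$ from Lemma 6.3. Let $w_o$ be the earnings of $o\in B$, and let $w_o=0$ for the other offers. We select one iteration of the loops in the root call, and then recursively in each subcall of a selected iteration.

Consider a selected call with $U\ne\emptyset$. If $w(U)=0$, select $R=\emptyset$, $Y'=Y$ and any listed cut. Otherwise draw $t$ offers of $B\cap U$ independently, in proportion to $w$. At each vertex consider the shortest prefix of $U$ of weight more than $\eta\,w(U)/4$, if there is one. The sample misses it with probability less than $e^{-\eta t/4}\le1/N$. So some sample $R$ meets all these prefixes, and then $w(L_z)\le\eta\,w(U)/4$ for every $z$. Select this $R$, the hubs
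$$Y'=Y\cup\bigcup_{o\in R}Y(o),$$
and, by Lemma 6.5, a cut with $w(X)\le3\gamma\,w(U)$.

The sets $U$ at one depth are disjoint, and they are nonempty at no more than $\Lambda$ depths. So the set $B^*$ of offers of $B$ that are never discarded satisfies
$$w(B^*)\ge(1-3\gamma\Lambda)\,w(B)=(1-\epsilon/2)\,w(B).$$
Let $I^*$ be the customers that $\sigma$ assigns to $B^*$.

In every selected call, $Q\subseteq B$ and $Y$ contains $Y(o)$ for all $o\in Q$. We claim that also
$$i\in I^*,\ \ y_i\notin Y\quad\Longrightarrow\quad\big(i\in I\iff\sigma(i)\in U\big).\tag{4}$$
This holds at the root. Assume it for a call, and take $i\in I^*$ with $y_i\notin Y'$. If neither $i$ nor $\sigma(i)$ belongs to the call, neither belongs to a subcall. Otherwise both belong to it. By Lemma 6.3(b), no offer of $Q\cup R$ equals $\sigma(i)$ or precedes it at $z_i$. The sites of $B$ are distinct, so $\sigma(i)\in U'$, and hence $\sigma(i)\in L_{z_i}$. Since $\sigma(i)$ is not discarded, it lies in some $U_a$, and then $i\in I_a$. This proves (4).

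Define the *reference plan* of a selected call as follows. It opens $B^*\cap U$, and for each $i\in I^*$ it makes these shipments:

- If $y_i\in Y$, then $\sigma(i)$ ships one unit to $y_i$ provided that $\sigma(i)\in U$, and $y_i$ ships one unit to $i$ provided that $i\in I$.
- If $y_i\notin Y$ and $i\in I$, then $\sigma(i)$ ships one unit directly to $i$.

By (4), (E1) and Lemma 6.3(a), this is a valid plan of value $w(B^*\cap U)$. We show by induction that the returned table contains a plan with the same balance and at least this value.

If $U=\emptyset$, all plans have value zero and step 1 finds every attainable balance. Otherwise take the reference plans of the selected subcalls. Add, for each $o\in R$ and each customer $i$ of $o$, one unit from $o$ to $y_i$. These hubs belong to $Y'$ by Lemma 6.3(b).

By (4), this union has balance zero on $Y'\setminus Y$, and step 7 turns it into a plan with the balance and value of the reference plan. Each customer accounts for at most one unit into a hub and one unit out of it, so all intermediate balances lie in the range of the tables. By induction, each subcall's table contains a plan that is at least as valuable as its reference plan and has the same balance. Merging therefore keeps a plan with the required balance and value.

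At the root this value is $w(B^*)$, and Lemma 6.2 completes the proof. ■

*Theorem 6.7:* Consider chain store pricing with different prices, arbitrary nonnegative establishment costs and arbitrary supplies, on a given directed $K_h$-minor-free network with $N$ vertices and customers in total. For every rational $\epsilon\in(0,1)$, a deterministic algorithm finds an envy free outcome of profit at least $(1-\epsilon)OPT$. Its running time is
$$\exp\left((h\log N/\epsilon)^{O(1)}\right)$$
times a polynomial in the input length.

*Proof:* Run Algorithm 1 for all candidate lengths and take the most valuable root plan. Under the original lengths it satisfies (E1) up to $\tau=4N\delta$. Compute a maximum valuation assignment of the same customers with the same loads, and apply Lemma 6.1. This loses at most $N(N+1)\tau\le8N^3\delta$. Then apply Lemma 2.1. By Lemma 6.6 and $M\le OPT$, the profit is at least
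$$(1-\epsilon/2)\,OPT-19N^3\delta\ \ge\ (1-\epsilon)\,OPT.$$

The recursion has depth at most $\Lambda$. A call has at most $\Lambda t(K+1)$ hubs, so its tables have at most $(2N+1)^{\Lambda t(K+1)}$ entries. There are at most $N|O|$ possible hubs, so a call makes $(N|O|)^{O(tK)}$ subcalls. Each of $\Lambda$, $t$, $K$ and $\log|O|$ is $(h\log N/\epsilon)^{O(1)}$, and there are $N^{O(\log N)}$ candidate lengths. This gives the running time. ■

## VII. CONCLUSION

A minor-closed class of graphs either excludes some $K_h$ or contains every graph. In the first case, Theorem 6.7 gives a QPTAS for chain store pricing on its networks, with different prices, different costs and limited supply. In the second case, Theorem 3.1 rules out any constant ratio in quasi-polynomial time, unless all of NP can be solved in such time.

Our scheme is not polynomial, and we leave open whether a polynomial time scheme exists. We also count customers individually, so the case in which the number of customers at a location is written in binary is not covered.
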